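# A Denjoy–Carleman Threshold for Compressible Signals with Application to Convolutions and Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sparse sequences on the integers cannot annihilate each other under convolution, and the stability constant does not depend on where their entries lie. Realistic channels and messages, however, are only compressible. We determine how much compressibility such a location-free bound requires. If the best $n$-term approximation errors are at most $\varepsilon_n$ beyond an arbitrary finite head, then convolution is uniformly stable exactly when $\sum n^{-2}\log(1/\varepsilon_n)=\infty$. We bound the stability constant from both sides for every profile. For exponentially decaying entries it is doubly exponential in the effective sparsity. These results rest on an extension of Beurling's quasianalyticity theorem to best $n$-term approximation with arbitrary frequencies, which we obtain from a spreading inequality of optimal order for sparse trigonometric polynomials. The same threshold decides uniqueness in phase retrieval for conjugate-symmetric compressible signals.

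## 1 Introduction

A receiver without channel knowledge observes only the convolution $x*y$ of an impulse response $x$ and a message $y$. No sampling scheme can help if the channel erases the message. Jung and Walk (2014) excluded this for $s$-sparse $x$ and $f$-sparse $y$ by proving the *restricted norm multiplicativity property* (RNMP), whose nontrivial half is
$$\|x*y\|\ge \alpha\,\|x\|\,\|y\|. \tag{1}$$
Here $\|\cdot\|$ is the $\ell_2$-norm, and $\alpha>0$ depends only on $s$ and $f$. Their motivating model consists of *compressible* signals, which have infinitely many small entries at unknown positions. In this work we decide when (1) holds for that model.

Let $\varepsilon_n$ bound the relative error after keeping the $n$ largest entries. The answer is the condition
$$\sum_{n\ge1}\frac{\log(1/\varepsilon_n)}{n^2}=\infty. \tag{2}$$
For signals whose large entries lie next to each other, this is the classical threshold of quasianalyticity. We show that no placement of the entries can defeat it. In fact, under (2) the Fourier transform of a nonzero signal cannot vanish on any set of positive measure.

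**Outline of the Work:** The rest of this section fixes the model and reviews earlier results. Section 2 develops propagation of smallness for trigonometric polynomials with $n$ arbitrary frequencies and ends with the spreading inequality, Theorem 1. In Section 3 we deduce the quantitative uniqueness result, Theorem 2. The stability constant is estimated in Theorem 3, and the threshold follows in Corollary 1. Phase retrieval is treated in Theorem 4.

### 1.1 Problem Statement

Write $\mathrm e(t)=e^{2\pi it}$ and $\hat x(t)=\sum_k x_k\mathrm e(kt)$ on $\mathbb T=\mathbb R/\mathbb Z$. For $x,y\in\ell_2(\mathbb Z)$ we have $\|x*y\|=\|\hat x\hat y\|_2\in[0,\infty]$. Lebesgue measure is denoted by $|\cdot|$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Compressibility Profiles:** Let $\sigma_n(x)$ be the $\ell_2$-distance from $x$ to the $n$-sparse sequences. A *profile* is a nonincreasing sequence $\varepsilon=(\varepsilon_n)_{n\ge1}$ in $[0,1]$ tending to zero. Put
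$$\Sigma(\varepsilon)=\{x:\sigma_n(x)\le\varepsilon_n\|x\|\text{ for all }n\},$$
and let $\alpha(\varepsilon)$ be the best constant in (1) on $\Sigma(\varepsilon)\times\Sigma(\varepsilon)$. To allow an unconstrained head, let $\varepsilon^{[s]}$ be obtained by replacing $\varepsilon_n$ with $1$ for $n<s$. For $\varepsilon=0$, the set $\Sigma(\varepsilon^{[s]})$ consists of the $s$-sparse sequences.

All our bounds are expressed through
$$\nu(\omega)=\min\{n\ge1:\varepsilon_n\le e^{-\omega}\},\qquad \Psi(A)=\int_0^A\frac{d\omega}{\nu(\omega)+\omega}.$$
We set $\Psi^{-1}(\tau)=\infty$ for $\tau\ge\Psi(\infty)$. Condition (2) is equivalent to $\Psi(\infty)=\infty$. Indeed,
$$\sum_n\frac{\log(1/\varepsilon_n)}{n(n+1)}=\int_0^\infty\frac{d\omega}{\nu(\omega)},$$
and if $\Psi(\infty)<\infty$, then $\Psi(\omega)-\Psi(\omega/2)\to0$ forces $\omega/\nu(\omega)\to0$.

**Sparse Signals and Truncation:** Walk, Jung and Pfander (2017) extended (1) to torsion-free abelian groups and exhibited exponential decay of $\alpha$ in the sparsity. A lower bound $e^{-C(s+f)}$ follows from the Turán–Nazarov inequality (Nazarov, 1993). For $P(t)=\sum_{l=1}^k c_l\mathrm e(\lambda_lt)$ with distinct integers $\lambda_l$, and $E\subset\mathbb T$ of positive measure, it states that
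$$\sum_l|c_l|\le (C/|E|)^{k-1}\sup_E|P|. \tag{3}$$
Applied to truncations, (3) excludes zero sets of positive measure when $\liminf\sigma_n(x)^{1/n}=0$. Nazarov (2000) improved the loss in $L_2$ to $e^{Ck(1-|E|)}$ for $|E|\ge1/3$, and Zhang (2026) found the optimal exponent for extrapolation from an interval. For a fixed set, all these losses are exponential in the number of terms. Truncation therefore fails already for $\varepsilon_n=e^{-n/s}$ with large $s$.

**Quasianalyticity:** Beurling (1989) proved that (2) characterizes uniqueness from sets of positive measure when $\varepsilon_n$ is the error of approximation by polynomials of *degree* $n$. The same threshold occurs for Wolff–Denjoy series (Sibilev, 1995). Vanishing on a whole interval belongs to the spectral gap problem (Poltoratski, 2012), and we claim no novelty for that qualitative special case. Our concern is measurable sets and bounds uniform in the frequencies. The strategy of repeatedly enlarging a sublevel set is taken from Nazarov (1993) and Borichev, Nazarov and Sodin (2004).

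## 2 Propagation of Smallness

Suppose a normalized $n$-term polynomial is below $e^{-\omega}$ on a set $E$. We will show that it is below $e^{-\omega/2}$ on a set larger by the factor $1+c\omega/n$. Since the degree is unrestricted, the transition between these levels may be distributed over many length scales.

### 2.1 Prediction and Sampling

The first lemma is a crude form of known inequalities; see Erdélyi (2017) and Chen and Price (2019).

**Lemma 1.** *If a trigonometric polynomial $q$ has at most $m$ terms, then for all real $t,h$ and every interval $I$,*
$$|q(t)|\le e^2\sum_{l=1}^{m^3}|q(t+lh)|,\qquad \max_I|q|\le Cm^4\Big(\frac1{|I|}\int_I|q|^2\Big)^{1/2}.$$

*Proof.* Put $\rho=1-1/m$ and $\beta(z)=(1-z)\sum_{l=0}^{m^2-1}(\rho z)^l$. On the unit circle,
$$|\beta|\le\tfrac2{1+\rho}\big(1+\rho^{m^2}\big)\le(1+1/m)^2.$$
Take the product of $\beta(\mathrm e(-\lambda h)z)$ over the frequencies $\lambda$ of $q$. It has constant term $1$, degree at most $m^3$ and coefficients bounded by $e^2$. It vanishes at every $\mathrm e(\lambda h)$, which gives the first inequality. For the second, average over $|h|\le|I|/(2m^3)$, with $h$ pointing from $t$ to the farther endpoint of $I$. ∎

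As in Nazarov's uncertainty principle, we sample along progressions with a random step. For measurable $Y\subset(0,\infty)$ and $h$ uniform in $[\tau/(2L),\tau/L]$,
$$\mathbb E\,\#\{l\ge1:lh\in Y\}=\frac{2L}\tau\int_Y\ \sum_{tL/\tau\le l\le2tL/\tau}\frac1l\;dt\le\frac{3L|Y|}{\tau}. \tag{4}$$

### 2.2 A One-sided Turán Inequality

The next lemma replaces (3) when only an initial segment of a series is sparse.

**Lemma 2.** *Let $g=\sum_{l\ge0}a_lz^l$ be analytic in the unit disc, with $\log|g|\le U$ for a harmonic function $U\ge0$. If at most $k\ge1$ of the coefficients $a_0,\dots,a_N$ are nonzero, then*
$$\log|a_N|\le C(U(0)+k).$$

*Proof.* After multiplying by a power of $z$, assume $N=2^J$. We will use the following form of Schwarz's lemma: a function bounded by $e^U$ remains so after division by $z^l$, if it vanishes to order $l$ at zero.

Let $H$ and $H'$ be $\log^+\max|a_l|$ over $l<N/2$ and over $l<3N/4$, respectively. Let $k'$ count the nonzero $a_l$ with $l<3N/4$.

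*Halving step.* For $N\ge2$ we construct a number $d\ge0$ and a function $\tilde g=\sum\tilde a_lz^l$, with $\log|\tilde g|\le\tilde U$ for a harmonic $\tilde U\ge0$ satisfying $\tilde U(0)\le U(0)$. The coefficient $\tilde a_l$ will vanish exactly when $a_{l+N/2}$ does, and
$$H\le d,\qquad |a_{l+N/2}|\le e^d|\tilde a_l|\quad(0\le l\le N/2), \tag{5}$$
$$d\le H'/4+C\big(U(0)-\tilde U(0)+k'\big). \tag{6}$$

If $k'=0$, take $\tilde g=g/z^{N/2}$, $\tilde U=U$ and $d=0$. Otherwise put
$$\eta=1/1280,\qquad m=\lceil80H'\rceil+1,\qquad r=e^{-\eta m/N},$$
and let $\theta$ be a median of $U$ on the circle $|z|=r$. In the half-plane $\operatorname{Re}w>0$ write $e^{-Nw}g(e^{-w})=P(w)+Q(w)$, where $P$ collects the terms with $l<3N/4$. By Schwarz's lemma,
$$|Q(w)|\le2k'\exp\big(H'+U(e^{-w})-\tfrac74N\operatorname{Re}w\big).$$

Fix $l<N/2$ and put $\lambda=N+l$ and $\kappa=7N/(4\lambda)\ge7/6$. Take $y$ with $U(re^{-iy})\le\theta$, and let $w_0=m/\lambda+iy$. The disc $|w-w_0|\le(1-\eta)m/\lambda$ lies within bounded hyperbolic distance of $\eta m/N+iy$. Harnack's inequality gives $U(e^{-w})\le C\theta$ there.

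Apply Cauchy's estimate to $P+Q$ on this disc, and to $Q$ on the concentric disc of radius $m/(\kappa\lambda)$. This gives
$$|P^{(m)}(w_0)|\le m!\,(\lambda/m)^m e^{C\theta}\Big[(1-\eta)^{-m}+2k'e^{H'}(\kappa e^{1-\kappa})^m\Big].$$
Since $\kappa e^{1-\kappa}\le e^{-1/80}$, the bracket is at most $3k'e^{2\eta m}$.

This bound holds for at least half of all $y$ in a period. As a function of $y$, the value $P^{(m)}(w_0)$ is a trigonometric polynomial with $k'$ terms. Its coefficient at $e^{-i\lambda y}$ has modulus $|a_l|\lambda^me^{-m}$. Using (3) and $m!\,e^m/m^m\le Ce^{\eta m}$, we obtain
$$\sum_{l<N/2}|a_l|\le e^{d_*},\qquad d_*=3\eta m+C(\theta+k')\ge\theta.$$

Now define
$$\tilde g(z)=\tfrac12e^{-d_*}\sum_{l\ge N/2}a_lr^lz^{l-N/2}.$$
On the unit circle, $\log|\tilde g(z)|\le(U(rz)-d_*)_+$. Let $\tilde U$ be the Poisson integral of the right side. Then $U(0)-\tilde U(0)$ is the mean of $\min(U,d_*)$ on $|z|=r$, which is at least $\theta/2$. Thus $d=d_*+\eta m+\log2$ satisfies (5) and (6).

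*Iteration.* Repeating the step gives functions $g_0=g,\dots,g_J$ and numbers $d_0,\dots,d_{J-1}$. By Schwarz's lemma, the first two coefficients of $g_J$ are at most $2e^{2U(0)}$ in modulus. Put $d_J=2U(0)+1$.

By (5), the value of $H'$ at step $j$ is at most $d_j+d_{j+1}$. Each nonzero coefficient is counted in $k'$ at most twice. Summing (6) therefore gives
$$\sum_{j\le J} d_j\le\tfrac12\sum_{j\le J} d_j+C(U(0)+k).$$
Finally, $\log|a_N|\le\sum_{j\le J} d_j$ by (5). ∎

### 2.3 The Cost of One Scale

For the rest of Section 2, let $n$ exceed a large absolute constant and let $n^{0.95}\le\omega\le n$. Fix a trigonometric polynomial $p$ with spectrum $\Lambda\subset\mathbb Z$, where $\#\Lambda\le n$ and $\frac12\le\|p\|_2\le1$. For closed intervals $I\subset\mathbb R$, put
$$u=\log|p|,\qquad E=\{t\in[0,1]:u(t)\le-\omega\},\qquad M(I)=\max\big(-\omega,\max_Iu\big).$$
Then $-n\le M\le\log n$. A dyadic interval of *generation* $j$ is a closed dyadic subinterval of $[0,1]$ of length $2^{-j}$.

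**A Budget Shared by All Scales:** Equip $V=\operatorname{span}\{\mathrm e(\lambda\,\cdot):\lambda\in\Lambda\}$ with the norms
$$\|q\|_\tau^2=\frac1\tau\int_0^\tau|q|^2+e^{-2\omega}\|q\|_{L_2(\mathbb T)}^2.$$
Let $G_\tau$ be the Gram matrix of the characters and put $F(\tau)=\log\det G_\tau$. Then $-2n\omega\le F\le n$. The matrix $G_{2\tau}$ is the average of $G_\tau$ and a unitary conjugate of it. Concavity of $\log\det$ gives $F(2\tau)\ge F(\tau)$. Hence the numbers
$$B_j=n+F(2^{-j-1})-F(2^{-j-2})$$
satisfy, for every finite set $\mathcal J$ of generations,
$$\sum_{j\in\mathcal J}B_j\le n\,\#\mathcal J+3n\omega. \tag{7}$$

**Lemma 3.** *Let $I$ have generation $j$, and suppose one of its halves $I'$ satisfies $M(I')\le b'<b\le M(I)$. With $\delta=|I\cap\{b'<u<b\}|/|I|$, we have*
$$b-b'\le C\sqrt{B_j\delta}+C\log n.$$

*Proof.* Translating or reflecting $p$ does not change $F$. We may thus take $I=[0,4\tau]$ and $I'=[0,2\tau]$, where $\tau=2^{-j-2}$. Put $q=e^{-b'}p$, so that $|q|\le1$ on $I'$. Let $t^*$ be the first point of $I$ where $u=b$, and let
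$$L=\Big\lceil\min\big(\sqrt{B_j/\delta},\,B_j\big)\Big\rceil\le Cn^2.$$

By (4), there is $h\in[\tau/(2L),\tau/L]$ for which at most $12L\delta$ of the points $t^*-lh\in I$, $l\ge1$, have $|q|>1$. Write $t^*=t_1+Nh$ with $0\le t_1<h$. Then $N\le8L$. Consider
$$g(z)=\sum_{l\ge0}q(t_1+lh)z^l.$$
This is a rational function whose poles lie on the unit circle. We estimate its mean logarithmic size there.

Let $S$ be translation by $h$ on $(V,\|\cdot\|_\tau)$, and put $T=S^L$. Denote singular values in decreasing order by $\mathsf s_l$, with $\mathsf s_l=0$ beyond the dimension. Since $\|v\|_\tau^2+\|Tv\|_\tau^2\le4\|v\|_{2\tau}^2$, we have
$$\prod_l\big(1+\mathsf s_l(T)^2\big)\le4^ne^{F(2\tau)-F(\tau)},\qquad\text{so}\qquad\sum_l\log\big(1+\mathsf s_l(T)\big)\le2B_j. \tag{8}$$

Take $|w|=1$ with $1-wT$ invertible. For each of the $L$ solutions of $\zeta^L=w$, put
$$v_\zeta=\sum_{l=0}^{L-1}\zeta^lS^lq,\qquad r_\zeta=(1-wT)^{-1}v_\zeta=(1-\zeta S)^{-1}q.$$
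Since $b'\ge-\omega$, we have $\|v_\zeta\|_\tau\le\sqrt2L$. Moreover, $r_\zeta(t_1)=g(\zeta)$. Iterating $r_\zeta=q+\zeta Sr_\zeta$ gives
$$|r_\zeta(t_1+lh)-\zeta^{-l}g(\zeta)|\le L\qquad(0\le l<L).$$

Thus the $L\times L$ matrix $R=(r_\zeta(t_1+lh))_{l,\zeta}$ is within $L^2$, in operator norm, of a matrix with singular values $\sqrt L\,|g(\zeta)|$. On the other hand, $R$ is the composition of three maps:

- the map $\mathbb C^L\to V$ with columns $v_\zeta$, of norm at most $\sqrt2L^{3/2}$;
- the operator $(1-wT)^{-1}$;
- evaluation at $L$ points of $[0,\tau]$, of norm at most $Cn^4\sqrt L$ by Lemma 1.

With $K=Cn^4L^2\ge8L$, the $l$-th largest value of $|g(\zeta)|$ is therefore at most $K\max\{1,\mathsf s_l((1-wT)^{-1})\}$. By (8),
$$\sum_{\zeta^L=w}\log^+\frac{|g(\zeta)|}K\le\sum_l\log^+\mathsf s_l(1-wT)-\log|\det(1-wT)|\le2B_j-\log|\det(1-wT)|.$$

The eigenvalues of $T$ are unimodular, so the last logarithm has mean zero in $w$. Hence the Poisson integral $U$ of $\log^+(|g|/K)$ satisfies $U(0)\le2B_j/L$. The denominator of $g$ is an outer polynomial, so $|g|\le Ke^U$ in the disc.

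Remove from $g$ the terms of index below $N$ whose coefficients have modulus at most $1$. The result is bounded by $2Ke^U$. It has at most $12L\delta+1$ nonzero coefficients up to index $N$, and the last has modulus $e^{b-b'}$. Lemma 2 gives
$$b-b'\le\log(2K)+C(B_j/L+L\delta+1),$$
and the choice of $L$ proves the claim. ∎

### 2.4 Scales with Few Spectral Gaps

The error $C\log n$ in Lemma 3 cannot be paid at every scale. We now show how to cross a long range of scales at that price, provided few frequencies become resolved in it. A *gap* is the difference of two consecutive elements of $\Lambda$. Counting gaps with multiplicity, put
$$\Gamma(j,j')=\#\{\text{gaps in }[n^{-6}2^j,\,n^32^{j'}]\},\qquad D=\lceil n^{0.1}\rceil,\qquad\Delta=7\log n.$$
Let $I^+$ be the closed $n^8|I|$-neighbourhood of $I$.

**Separated Blocks:** A *block* $X$ is a set of consecutive elements of $\Lambda$, and $p_X$ is the corresponding part of $p$. If $X$ is at distance at least $\gamma$ from $\Lambda\setminus X$, then
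$$|p_X(t)|\le Cn^4e^{M},\qquad M=M\big([t-n^2/\gamma,\,t+n^2/\gamma]\big). \tag{9}$$
To see this, let $Z$ be Gaussian with mean $t$ and standard deviation $n/\gamma$. The coefficients of $p$ have $\ell_1$-norm at most $\sqrt n$. Estimating the cross terms and the Gaussian tail gives
$$\mathbb E|p_X(Z)|^2\le\mathbb E|p(Z)|^2+2ne^{-2\pi^2n^2}\le e^{2M}+Cne^{-n^2/2}\le2e^{2M}.$$
Now apply Lemma 1 on $[t-n/\gamma,t+n/\gamma]$.

**Regular Points:** Write $p_X(t)=\mathrm e(t\min X)P_X(\mathrm e(t))$, where $P_X$ has degree $d=\operatorname{diam}X$. Call $t_0$ *regular* if, with $z_0=\mathrm e(t_0)$, every block satisfies
$$e^{-1}\le|P_X(z)/P_X(z_0)|\le e\qquad\text{for }|z-z_0|\le1/(2n^3d). \tag{10}$$
For $d=0$ this holds for all $z$.

The irregular points have measure at most $C/n$. Indeed, let $z_1,\dots,z_d$ be the zeros of $P_X$. Outside a set of $t_0$ of measure $Cn^{-3}$,
$$\Big|\sum_l\frac1{z_0-z_l}\Big|\le n^3d,\qquad\sum_l\frac1{|z_0-z_l|^2}\le n^6d^2.$$
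The first bound is the weak-type estimate $|\{t:|P'/P|(\mathrm e(t))>Kd\}|\le C/K$ for polynomials of degree $d$ (Nazarov, 1993). For the second, discard the points within $1/(n^3d)$ of a zero. The integral of the sum over the remaining points is at most $Cn^3d^2$, so Markov's inequality applies.

With $w_l=(z-z_0)/(z_0-z_l)$ we get $|\sum\log(1+w_l)|\le|\sum w_l|+\sum|w_l|^2\le3/4$, which proves (10). A union bound over the at most $n^2$ blocks completes the argument.

**Lemma 4.** *Let $I$ have generation $j$ and contain a regular point. Suppose that $j'>j$, $\Gamma(j,j')\le D$ and*
$$b\le M(I)\le M(I^+)\le b+D.$$
*If some $I'\subset I$ of generation $j'$ has $M(I')\le b-\Delta$, then*
$$|I\cap\{b-\Delta<u<b\}|\ge n^{-0.7}|I\cap E|.$$

*Proof.* Cut $\Lambda$ at all gaps of size at least $n^{-6}2^j$. The resulting blocks have diameter at most $n^{-5}2^j$. If $t_0\in I$ is regular, the arc $\mathrm e(I)$ lies in the disc of (10), even after its radius is divided by $n$.

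First consider a block at distance more than $n^32^{j'}$ from the rest of $\Lambda$. Apply (9) at the midpoint of $I'$ and then use (10). This gives $|p_X|\le Cn^4e^{b-\Delta}$ throughout $I$.

There are at most $2D$ other blocks. For each of them, (9) gives $|p_X(t_0)|\le Cn^4e^{b+D}$. Replace $P_X$ by its Taylor polynomial of degree $D-1$ at $z_0$. By (10), the error on $\mathrm e(I)$ is at most $Cn^4e^{b+D}n^{-D}\le e^{b-\Delta}$.

We have thus found a trigonometric polynomial $q$ with at most $2D^2$ terms such that
$$|p-q|\le Cn^5e^{b-\Delta}\quad\text{on }I.$$

Suppose the conclusion fails. Since $b-\Delta\ge-\omega$, the set $I\cap\{u<b\}$ contains $I\cap E$. Hence one of its components $W$ satisfies $|W\cap\{u>b-\Delta\}|<n^{-0.7}|W|$. Since $M(I)\ge b$, this component has an endpoint $t^*$ with $u(t^*)=b$.

Put $L=(2D^2)^3\le Cn^{0.6}$. Because $3Ln^{-0.7}<1$, formula (4) gives a step $h$, directed into $W$, with $u(t^*+lh)\le b-\Delta$ for all $1\le l\le L$. Lemma 1 applied to $q$ now yields $e^b\le Cn^6e^{b-\Delta}$. This is false for large $n$. ∎

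**Steep Intervals:** Call a dyadic interval $I$ *steep* if one of its halves $I'$ satisfies $M(I^+)\ge M(I')+D$. For fixed $t$, the sequence $m_j=M([t-2^{-j},t+2^{-j}])$, $j\in\mathbb Z$, is monotone with total variation at most $2n$.

Suppose $t$ lies in the middle half of such an $I'$, and $I$ has generation $j$. Then $m_{j-j_0}-m_{j+3}\ge D$, where $j_0=\lceil9\log_2n\rceil$. For each $t$ this can happen for at most $Cn\log n/D$ values of $j$. Integration gives
$$\sum_{I\text{ steep}}|I|\le Cn^{0.9}\log n. \tag{11}$$

### 2.5 The Spreading Inequality

**Theorem 1.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$ and $n^{0.95}\le\omega\le n$. Let $p$ be a trigonometric polynomial with at most $n$ terms and $\frac12\le\|p\|_2\le1$. If $E=\{|p|\le e^{-\omega}\}$ has measure at least $n^{-0.02}$, then*
$$\big|\{|p|<e^{-\omega/2}\}\big|\ge\Big(1+c\,\frac\omega n\Big)|E|.$$

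The order $\omega/n$ cannot be improved, since it is the main-lobe width of a Dolph–Chebyshev window with sidelobe level $e^{-\omega}$.

*Proof.* Let $E_0$ consist of the regular points of $E$ that lie in at most $n^{0.93}$ steep intervals. By (11) and the bound on irregular points, $|E_0|\ge|E|/2$.

We descend through pairs $(I,b)$, where $I$ is dyadic, $|I\cap E_0|>0$ and $-\omega\le b\le M(I)$. We track the ratio
$$r(I,b)=\frac{|I\cap\{-\omega<u<b\}|}{|I\cap E_0|}.$$
Start at $([0,1],-\omega/2)$, with ratio $r_0$. It suffices to prove $r_0\ge c\omega/n$, so we may assume $r_0\le1$.

Two moves are available. *Lowering* $b$ to $b'$ decreases $r$ by at least $|I\cap\{b'<u<b\}|/|I\cap E_0|$. If all subintervals of $I$ in some generation have $M\ge b$, averaging lets us *pass* to one of them without increasing $r$.

Choose $J$ so large that $M(I)\le1-\omega$ for every interval of generation $J$ meeting $E$. At generation $j<J$, apply the first rule that fits.

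- **(A)** If both halves have $M\ge b$, pass to a half.
- **(B)** If $I$ is steep or $\Gamma(j,j+1)>D$, lower $b$ to the smaller value of $M$ on the halves. Then pass to a half.

In the remaining case, one half has $M<b$ and $I$ is not steep, so $M(I^+)\le b+D$. Let $j'\le J$ be maximal with $\Gamma(j,j')\le D$. Then $j'>j$.

- **(C)** If a subinterval of generation $j'$ has $M\le b-\Delta$, lower $b$ by $\Delta$ and keep $I$.
- **(D)** Otherwise lower $b$ to $\max(b-\Delta,-\omega)$ and pass to generation $j'$.

By Lemma 4, each step (C) decreases $r$ by at least $n^{-0.7}$. There are thus at most $n^{0.7}$ such steps, and the process reaches generation $J$.

Each step (D) with $j'<J$ has $\Gamma(j,j'+1)>D$. The ranges $[j,j')$ of different steps are disjoint, so a fixed gap is counted for at most $C\log n$ of them. Hence there are at most $Cn^{0.9}\log n$ steps (D). The same count bounds the steps (B) with $\Gamma(j,j+1)>D$.

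All visited intervals share a point of $E_0$, so at most $n^{0.93}$ of them are steep. The set $\mathcal J$ of generations at which (B) is used therefore has at most $2n^{0.93}$ elements.

For $j\in\mathcal J$, let $\delta_j$ be the density appearing in Lemma 3. The corresponding step decreases $r$ by at least $\delta_j$, so $\sum\delta_j\le r_0$. The level falls by at least $\omega/2-1$ in total. Lemma 3, Cauchy–Schwarz and (7) give
$$\frac\omega2-1\le C\sum_{j\in\mathcal J}\sqrt{B_j\delta_j}+Cn^{0.93}\log n\le C\sqrt{n\omega r_0}+Cn^{0.93}\log n.$$
Since $\omega\ge n^{0.95}$, it follows that $r_0\ge c\omega/n$. ∎

## 3 Compressible Convolutions and Stability

We now apply Theorem 1 to successive truncations of a compressible signal. The gains $\omega/n$ add up to the integral $\Psi$.

**Theorem 2.** *For every profile $\varepsilon$, every nonzero $x\in\Sigma(\varepsilon)$ and every $A\ge0$,*
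$$\big|\{t\in\mathbb T:|\hat x(t)|\le e^{-A}\|x\|\}\big|\le Ce^{-c\Psi(A)}. \tag{12}$$
*In particular, if $0\ne x\in\ell_2(\mathbb Z)$ and $\sum_n n^{-2}\log(1/\sigma_n(x))=\infty$, then $\hat x\ne0$ almost everywhere.*

*Proof.* Normalize $\|x\|=1$ and denote the left side of (12) by $\mu(A)$. Let $A$ exceed a large absolute constant $A_0$. Put $n=\lceil\nu(A)+A\rceil$ and $\omega=A/2$, and let $p$ be the Fourier transform of the $n$ largest entries of $x$.

Then $\|\hat x-p\|_2\le e^{-A}$, so $|\hat x-p|\le e^{-3A/4}$ outside a set of measure $e^{-A/2}$. With $E=\{|p|\le e^{-\omega}\}$, we get
$$\mu(A)\le|E|+e^{-A/2},\qquad|\{|p|<e^{-\omega/2}\}|\le\mu(A/8)+e^{-A/2}.$$
There are three cases.

1. If $\omega<n^{0.95}$, then $A/n\le CA^{-0.05}$.
2. If $|E|<n^{-0.02}$, then $\mu(A)\le2A^{-0.02}$.
3. Otherwise Theorem 1 applies. Here $|E|\omega/n\ge A^{-0.1}$, so the gain absorbs both errors $e^{-A/2}$. Thus $\mu(A)\le e^{-c_1A/n}\mu(A/8)$ for an absolute $c_1>0$.

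Put $c_2=\min(c_1/14,\,0.02)$ and $Z(A)=\mu(A)e^{c_2\Psi(8A)}$. Note that
$$\Psi(8A)-\Psi(A)\le14A/n,\qquad\Psi(A)\le\log(1+A).$$
Since $\mu$ is nonincreasing, the three cases give, respectively,
$$Z(A)\le e^{CA^{-0.05}}Z(A/8),\qquad Z(A)\le C,\qquad Z(A)\le Z(A/8).$$
The function $Z$ is bounded on $[0,A_0]$. Iterating $A\mapsto A/8$ shows that $Z\le C$ everywhere, because the exponents in the first case form a geometric series. This proves (12).

For the last assertion, take $\varepsilon_n=\sigma_n(x)/\|x\|$ and let $A\to\infty$. ∎

### 3.1 The RNMP for Compressible Convolutions

The same integral controls the stability constant from both sides.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for every profile $\varepsilon$.*

*(i) The stability constant satisfies*
$$\Psi^{-1}(c)-C\ \le\ \log\frac1{\alpha(\varepsilon)}\ \le\ 2\Psi^{-1}(C)+1.$$

*(ii) If $x\in\Sigma(\varepsilon)$ and $y\in\ell_2$ satisfies $\|y\|\le\sqrt f\,\|y\|_\infty$ for some $f\ge1$, then*
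$$\|x*y\|\ge\frac{\exp\big(-\Psi^{-1}(C\log2f)\big)}{2\sqrt f}\,\|x\|\,\|y\|.$$

*(iii) If $\Psi(\infty)\le c$, there are nonzero $x,y\in\Sigma(\varepsilon)$ with $x*y=0$.*

*Proof.* For the stability bounds, normalize $\|x\|=\|y\|=1$. If $A=\Psi^{-1}(C)$ is finite, Theorem 2 shows that $|\hat x|$ and $|\hat y|$ both exceed $e^{-A}$ on a set of measure at least $1/2$. This gives the upper bound in (i).

For (ii), take $A=\Psi^{-1}(C\log2f)$, which we may assume finite. Then $\{|\hat x|\le e^{-A}\}$ has measure at most $1/(4f)$. Splitting the integral along this set gives
$$f^{-1/2}\le\int_{\mathbb T}|\hat y|\le\tfrac12f^{-1/2}+e^A\|x*y\|.$$

For the remaining claims we adapt the classical construction of Ingham (1934). Suppose $\Psi(A)\le c$, where $c$ is small and $A=\infty$ is allowed. For finite $\omega\le A$ we have $\omega/(\nu(\omega)+\omega)\le\Psi(\omega)\le c$. Therefore
$$\omega\le2c\,\nu(\omega),\qquad\sum_{1\le l\le m}\frac1{\nu(l)}\le2c,\qquad\text{where }m=\lfloor A\rfloor. \tag{13}$$

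Take independent uniform random variables on centred intervals of lengths $1/8$, $1/8$ and $2/\nu(l)$ for $1\le l\le m$. The density of their sum is at most $8$ and is supported in $(-1/4,1/4)$. Its Fourier coefficients $v_k$ are real and even, with
$$v_0=1,\qquad\|v\|^2\le8,\qquad|v_k|\le\frac C{k^2}\prod_{1\le l\le m}\min\Big(1,\frac{\nu(l)}{2\pi|k|}\Big)\quad(k\ne0).$$
For $v'_k=(-1)^kv_k$, the transforms $\hat v$ and $\hat v'$ have disjoint supports, so $v*v'=0$. If $v^{(n)}$ is the restriction of $v$ to $|k|<n/2$, then
$$\|v-v^{(n)}\|\le Cn^{-1}e^{-l}\qquad\text{for }n\ge\nu(l),\ 0\le l\le m. \tag{14}$$

Let $x=v^{(\nu(m))}$, with $x=v$ when $m=\infty$, and put $y_k=(-1)^kx_k$. We check that $x,y\in\Sigma(\varepsilon)$. Only $n<\nu(m)$ needs attention. For such $n$, write $\varepsilon_n=e^{-\omega}$, so that $\omega<m$ and $\nu(\omega)\le n$.

If $n$ exceeds a suitable absolute constant $n_1$, then (14) with $l=\lfloor\omega\rfloor$ gives $\sigma_n(x)\le\varepsilon_n\le\varepsilon_n\|x\|$. If $n\le n_1$, then (13) gives $\varepsilon_n^2\ge e^{-4cn_1}\ge7/8$ for small $c$, while $\sigma_n(x)^2\le\|x\|^2-1\le\frac78\|x\|^2$.

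Finally,
$$\|x*y\|\le2\|v\|_1\|v-x\|\le Ce^{-m}.$$
Taking $A=\Psi^{-1}(c)$ proves the lower bound in (i), and $A=\infty$ proves (iii). ∎

For $s$-sparse signals, $\Psi(A)=\log(1+A/s)$, and (i) recovers $\alpha=e^{-\Theta(s)}$. For the profile $\varepsilon_n=e^{-n/s}$ we have $\Psi(A)\asymp s^{-1}\log(1+sA)$. Hence
$$\alpha(\varepsilon)=\exp\big(-e^{\Theta(s)}\big)\qquad(s\to\infty).$$
An exponentially decaying tail thus preserves stability but costs a second exponential.

**Corollary 1.** *For two profiles $\varepsilon,\varepsilon'$, the following are equivalent.*

*(a) At least one of them satisfies (2).*

*(b) For all $s,f$, inequality (1) holds on $\Sigma(\varepsilon^{[s]})\times\Sigma(\varepsilon'^{[f]})$ with some $\alpha>0$.*

*(c) For all $s,f$, no pair of nonzero sequences in this product satisfies $x*y=0$.*

*Proof.* Suppose $\varepsilon$ satisfies (2). Then so does $\varepsilon^{[s]}$. Choose $n\ge f$ with $\varepsilon'_n\le1/2$. Every $y\in\Sigma(\varepsilon'^{[f]})$ has $\|y\|^2\le2n\|y\|_\infty^2$, so Theorem 3(ii) gives (b). Clearly (b) implies (c).

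If (a) fails, the profile $\tilde\varepsilon=\min(\varepsilon,\varepsilon')$ violates (2). By dominated convergence, the value $\Psi(\infty)$ for $\tilde\varepsilon^{[s]}$ tends to zero as $s\to\infty$. Theorem 3(iii) then contradicts (c). ∎

For example, $\varepsilon_n=\exp(-n/\log^\gamma(n+2))$ satisfies (2) exactly when $\gamma\le1$. Power laws and stretched exponentials do not. If both factors are known only to have such profiles, with sufficiently large heads, stability requires further information about them.

### 3.2 Consequences for Phase Retrieval

Jung and Walk (2014) recover a finite conjugate-symmetric signal, up to sign, from its Fourier intensities by factoring a difference of squares. Theorem 2 identifies how far this principle extends to infinite sequences. Let $\mathcal S(\varepsilon)$ consist of all $x\in\ell_2(\mathbb Z)$ with $x_{-k}=\overline{x_k}$ and $\sigma_n(x)=O(\varepsilon_n)$ as $n\to\infty$.

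**Theorem 4.** *If $\varepsilon$ satisfies (2), then each $x\in\mathcal S(\varepsilon)$ is determined within $\mathcal S(\varepsilon)$, up to sign, by $|\hat x|$ on any set of positive measure. If (2) fails, then even $|\hat x|$ on all of $\mathbb T$ does not suffice in general.*

*Proof.* Let $x,y\in\mathcal S(\varepsilon)$. Their transforms are real, so $|\hat x|=|\hat y|$ means $(\hat x-\hat y)(\hat x+\hat y)=0$. If this holds on a set of positive measure, one of the factors vanishes on a set of positive measure. Since $\sigma_{2n}(x\pm y)=O(\varepsilon_n)$, condition (2) and Theorem 2 give $x=\pm y$.

If (2) fails, take $v,v'$ from the proof of Theorem 3 for the profile $\varepsilon^{[s]}$, with $s$ large and $A=\infty$. By (14), both $v+v'$ and $v-v'$ belong to $\mathcal S(\varepsilon)$. They have the same Fourier modulus because $\hat v\hat v'=0$, and they are not equal up to sign. ∎
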